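# Spectrum-Revealing Cholesky Factorization of Gaussian Kernel Matrices: Size-Independent Bounds and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum-revealing Cholesky factorization of Xiao and Gu approximates an $n\times n$ kernel matrix with $k$ pivots and 2-norm error $O(k(n-k))\lambda_{k+1}$. We study how far this factor can be improved for the Gaussian kernel. Their factorization can attain it even for points on a line. Other pivots remove the dependence on $n$. For arbitrary distinct points in $\mathbb R^d$ and any bandwidth, $k$ pivots achieve the factor $O(dk^2)$, and $\lceil k+2\sqrt k\rceil$ pivots achieve $4(dk+1)$. The second bound is optimal up to logarithmic factors along suitable ranks as $d\to\infty$. For $m\ge 2k$ pivots and $k\ge4^{d-1}$, the best worst-case factor is $\exp(\Theta(d\,(k/m)^{2/d}))$, up to absolute constant factors.

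## I. Introduction

### A. Kernel matrices and the size of the data set

Kernel methods are often applied to large data sets through an approximation $K\approx LL^T$, computed by a few steps of pivoted Cholesky factorization. No approximation of rank $k$ has 2-norm error below the eigenvalue $\lambda_{k+1}(K)$. Xiao and Gu [1] introduced the spectrum-revealing Cholesky factorization (SRCH), whose $k$ pivots give
$$\|K-LL^T\|_2\le\tau\,\lambda_{k+1}(K),\qquad \tau\le g(k+1)(n-k),$$
where $g>1$ is a tolerance.

This factor grows with the number of samples, so the guarantee is weakest on large problems. It is proved for all positive definite matrices. Every kernel experiment in [1], however, uses the Gaussian kernel
$$K_{ij}=\exp\big(-\|x_i-x_j\|^2/2\sigma^2\big),\qquad x_1,\dots,x_n\in\mathbb R^d,$$
and one of the data sets has $n=9568$ but only $d=4$. We ask for the best factor $\tau$ for this kernel.

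### B. Earlier error bounds

Factors of order $k(n-k)$ go back to strong rank-revealing factorizations [2], [3]. For general matrices and $m\ge2k$ pivots, the best worst-case factor has order $n/m$ [4]. Some dependence on $n$ is therefore unavoidable in that setting.

Other bounds involve the tail sum $\sum_{j>k}\lambda_j$ or the effective dimension. They cover volume sampling [5], ridge leverage sampling [6] and randomly pivoted Cholesky [7]. The results closest to ours [8], [9] give error $O(\lambda_{k+1}+m^{-1}\sum_{j>k}\lambda_j)$ for $m\ge 2k$. These do not give a factor independent of $n$: for well-separated points, even on a line, the tail sum is about $(n-k)\lambda_{k+1}$.

Bounds specific to smooth kernels, such as [10], [11], control the absolute error for data in a bounded region. We know of no earlier bound relative to $\lambda_{k+1}$ that is independent of $n$ and places no restriction on the data.

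### C. Screening before pivoting

We show that the samples can always be split into two groups. The first has tail sum $O(dk)\lambda_{k+1}$. The second has 2-norm $O(dk)\lambda_{k+1}$ and needs no pivots at all. The split follows from a variance inequality for Gaussian kernel matrices, which is our main tool.

### D. Our Contributions

**The SRCH bound is attained on a line.** For $n>k\ge2$ and every $g>1$, there are $n$ points in $\mathbb R$ and an SRCH with error above $(k-\frac32)(n-k)\lambda_{k+1}$.

**Bounds independent of $n$.** For all distinct points in $\mathbb R^d$, a polynomial-time algorithm achieves $\tau\le4+8dk(2k+1)$ with $k$ pivots. It achieves $\tau\le4(dk+1)$ with $\lceil k+2\sqrt k\rceil$ pivots.

**Lower bounds for every choice of pivots.** With $k$ pivots, the worst-case factor is at least $\max\{d/2,\,k-\frac12\}$. Now fix $\ell$, let $k=\sum_{j<\ell}\binom dj$, and let $d\to\infty$. Then even $3k$ pivots leave a factor $\Omega(dk/\log^\ell d)$.

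**The effect of oversampling.** For $m\ge2k$ and $k\ge4^{d-1}$, the best worst-case factor lies between
$$\tfrac12\exp\big(\tfrac1{32}\,d\,(k/m)^{2/d}\big)\quad\text{and}\quad100\exp\big(1.05\,d\,(k/m)^{2/d}\big).$$
For these ranks and any fixed target $\tau>1$, the number of pivots needed is $k\,\Theta(d)^{d/2}$, with constants depending only on $\tau$.

### E. Paper Summary

Section II fixes notation and collects two known tools. Section III proves the variance inequality and the upper bounds. Section IV constructs the examples, and Section V lists what remains open.

## II. The Setup and Background

### A. Notation

We write $\|\cdot\|$ for the 2-norm, $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $y_+=\max\{y,0\}$. Eigenvalues are in decreasing order, and $T_k(A)=\sum_{j>k}\lambda_j(A)$. The principal submatrix on an index set $\mathcal J$ is $A[\mathcal J]$.

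The points are distinct, and we rescale them so that $\sigma=1$. Put
$$K_t=\big(e^{-t\|x_i-x_j\|^2/2}\big)_{i,j},\qquad K=K_1 .$$
For $c\in\mathbb R^n$ let $u_c(\xi)=\sum_jc_je^{\mathrm i\xi^Tx_j}$. Then
$$b^TK_tc=\mathbb E\,\overline{u_b(\xi)}\,u_c(\xi),\qquad \xi\sim\mathcal N(0,tI_d).\tag{1}$$
Hence $K_t$ is positive definite for $t>0$. Comparing the two Gaussian densities gives
$$K_s\preceq(t/s)^{d/2}K_t\qquad(0<s\le t).\tag{2}$$

### B. Pivoted Cholesky factorization

Cholesky factorization of $A$ with pivot set $\mathcal I$ leaves the residual
$$E_{\mathcal I}(A)=A-LL^T=A-A(:,\mathcal I)\,A[\mathcal I]^{-1}A(\mathcal I,:).$$
Its nonzero block is the Schur complement. Suppose $A$ is the Gram matrix of vectors $\phi_i$ in a Hilbert space, and $Q$ projects onto the orthogonal complement of $\{\phi_i:i\in\mathcal I\}$. Then
$$\|E_{\mathcal I}(A)\|=\Big\|Q\sum_i\phi_i\phi_i^T\,Q\Big\|.\tag{3}$$
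Adding pivots therefore never increases the error. If $\mathcal C,\mathcal R$ partition the indices and $\mathcal I\subseteq\mathcal C$, then splitting the sum in (3) gives
$$\|E_{\mathcal I}(A)\|\le\|E_{\mathcal I}(A[\mathcal C])\|+\|A[\mathcal R]\|.\tag{4}$$

Given $k$ pivots, let $\alpha$ be a largest diagonal entry of the Schur complement. Let $\widehat A$ be the principal submatrix on the pivots and the index of $\alpha$. The SRCH condition of [1, Theorem 1] is equivalent to
$$\alpha\,\max_i(\widehat A^{-1})_{ii}\le g.\tag{5}$$

For $1\le k\le m$, we study
$$\tau^*(d,k,m)=\sup\ \min_{|\mathcal I|\le m}\frac{\|E_{\mathcal I}(K)\|}{\lambda_{k+1}(K)},$$
where the supremum is over all sets of more than $k$ points in $\mathbb R^d$.

### C. Two known tools

The first tool is known up to constants [9, Corollary 12]. We prove it by the barrier method of [12], applied to the inverse matrix. The link between pivoting and restricted invertibility is described in [13].

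**Lemma 1.** *Let $A$ be positive definite and $1\le k\le m$. There is a set $\mathcal I$ of at most $m$ pivots with*
$$\|E_{\mathcal I}(A)\|\le\frac{T_k(A)}{(\sqrt{m+1}-\sqrt k)^2}.$$

*Proof.* If $A$ has order at most $m$, take all indices. Otherwise $T=T_k(A)>0$. The Schur complement is the inverse of the matrix obtained from $A^{-1}$ by deleting the rows and columns in $\mathcal I$. We delete them one at a time.

Suppose $M$ is symmetric of order at least two, $u<\lambda_{\min}(M)$, and $R=(M-uI)^{-1}$ has trace at most $1/\delta$. Then $\|R\|<1/\delta$, so $N=(M-(u+\delta)I)^{-1}$ is positive definite. Put $a=\operatorname{tr}RN$. The identity $N=R+\delta RN$ gives $\operatorname{tr}N=\operatorname{tr}R+\delta a$. By Cauchy–Schwarz, $a^2\le\operatorname{tr}R\cdot\operatorname{tr}RN^2$. Hence
$$\operatorname{tr}N^2=a+\delta\operatorname{tr}RN^2\ge a+\delta^2a^2\ge\delta a\operatorname{tr}N.$$
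Some index $i$ therefore satisfies $(N^2)_{ii}/N_{ii}\ge\delta a$. Deleting it gives a matrix $M'$ with $\lambda_{\min}(M')>u+\delta$ and
$$\operatorname{tr}(M'-(u+\delta)I)^{-1}=\operatorname{tr}N-(N^2)_{ii}/N_{ii}\le\operatorname{tr}R\le1/\delta .$$

Start from $M=A^{-1}$ and $u=-1/\mu$, where $\mu=T/(\sqrt{k(m+1)}-k)$. The initial trace is
$$\sum_j(\lambda_j^{-1}+\mu^{-1})^{-1}\le k\mu+T,$$
so we may take $\delta=1/(k\mu+T)$. After $m$ deletions the barrier is at $m\delta-1/\mu$, and the trace bound puts the least eigenvalue at least $\delta$ above it. Finally, $(m+1)\delta-1/\mu=(\sqrt{m+1}-\sqrt k)^2/T$. ∎

The second tool is Vybíral's inequality [14, Corollary 2]: if $M\in\mathbb R^{m\times m}$ is positive semidefinite with unit diagonal, then $M\circ M\succeq\mathbf 1\mathbf 1^T/m$. It was used for sampling lower bounds in [14], [15]. We need the following consequence.

**Lemma 2.** *Let $K$ be the Gaussian kernel matrix of $m$ points. If $0\le a<1$ and $w_i=e^{-a\|x_i\|^2/2}$, then $w^TK^{-1}w\le m$.*

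*Proof.* We have $K=(ww^T)\circ K_{1-a}\circ(e^{ax_i^Tx_j})$. The last factor dominates $\mathbf 1\mathbf 1^T$, by its power series. Also $K_{1-a}=K_{(1-a)/2}\circ K_{(1-a)/2}\succeq\mathbf 1\mathbf 1^T/m$. The Schur product theorem gives $K\succeq ww^T/m$, which is equivalent to the claim. ∎

## III. New algorithm and main results

### A. A variance inequality for Gaussian kernel matrices

Write $K=\sum_j\lambda_jv_jv_j^T$ with orthonormal $v_j$. Fix $1\le k<n$, put $\lambda=\lambda_{k+1}$, and define
$$p_{ij}=\lambda_j\,v_j(i)^2,\qquad f_j=(1-\lambda/\lambda_j)_+ .$$
Since $K_{ii}=1$, the numbers $p_{i1},\dots,p_{in}$ form a probability distribution. It describes how sample $i$ is spread over the spectrum. The mean and variance of $f$ under this distribution are
$$\bar f_i=\sum_jp_{ij}f_j,\qquad V_i=\sum_jp_{ij}(f_j-\bar f_i)^2 .$$

**Theorem 1.** *For every Gaussian kernel matrix of distinct points in $\mathbb R^d$,*
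$$\sum_{i=1}^nV_i\le d\lambda\sum_jf_j\le dk\,\lambda_{k+1}.$$

The right side contains neither $n$ nor $\lambda_1$. The proof combines two inequalities for the coordinate matrices $X_a=\operatorname{diag}(x_{1a},\dots,x_{na})$, $1\le a\le d$. Put
$$\omega_{jl}=\sum_{a=1}^d(v_j^TX_av_l)^2 .$$
The first inequality is the Gaussian Poincaré inequality in matrix form. The second is an analogue of the commutator sum rules used for Laplacian eigenvalues by Harrell and Stubbe [16].

**Lemma 3.** *For all $c\in\mathbb R^n$ and all indices $i,j$,*
$$c^TKc-(Kc)_i^2\le\sum_a\big\|K^{1/2}(X_a-x_{ia}I)c\big\|^2,\tag{6}$$
$$\sum_l\omega_{jl}\Big(\frac{\lambda_j}{\lambda_l}-\frac{\lambda_l}{\lambda_j}\Big)\le d.\tag{7}$$

*Proof.* Let $G$ be the Gram matrix of $x_1-x_i,\dots,x_n-x_i$, and let $w=Ke_i$. Then $K=(ww^T)\circ\sum_{p\ge0}G^{\circ p}/p!$. The two sides of (6) are the quadratic forms of
$$K-ww^T=(ww^T)\circ\sum_{p\ge1}\frac{G^{\circ p}}{p!}\qquad\text{and}\qquad G\circ K=(ww^T)\circ\sum_{p\ge1}\frac{G^{\circ p}}{(p-1)!}.$$
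Every term is positive semidefinite, so (6) follows.

For (7), use (1) with $t=1$. Let $\partial=\partial/\partial\xi_a$, so that $\partial u_c=\mathrm i\,u_{X_ac}$. Gaussian integration by parts shows that the adjoint is $\partial^*=\xi_a-\partial$, and $\partial\partial^*=\partial^*\partial+1$. Therefore
$$\mathbb E|\partial^*u_c|^2=\mathbb E|u_c|^2+\mathbb E|\partial u_c|^2=c^T(K+X_aKX_a)c .$$
By Cauchy–Schwarz,
$$(b^TX_aKc)^2=\big|\mathbb E\,\overline{u_b}\,\partial^*u_c\big|^2\le(b^TKb)\;c^T(K+X_aKX_a)c .$$
Taking $b=K^{-1}X_aKc$ yields
$$c^TKX_aK^{-1}X_aKc\le c^T(K+X_aKX_a)c .$$
Set $c=v_j$, divide by $\lambda_j$, and sum over $a$. This gives (7). ∎

*Proof of Theorem 1.* Let $F=\sum_jf_jv_jv_j^T$, and apply (6) with $c=Fe_i$. The left side equals $\sum_jp_{ij}f_j^2-\bar f_i^{\,2}=V_i$. On the right,
$$(X_a-x_{ia}I)Fe_i=(X_aF-FX_a)e_i .$$
Summing over $i$ and passing to the eigenbasis gives
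$$\sum_iV_i\le\sum_a\|K^{1/2}(X_aF-FX_a)\|_F^2=\sum_{j<l}\omega_{jl}(\lambda_j+\lambda_l)(f_j-f_l)^2.\tag{8}$$

Next multiply (7) by $f_j\ge0$ and sum over $j$. Pairing the terms $(j,l)$ and $(l,j)$ gives
$$\sum_{j<l}\omega_{jl}(\lambda_j+\lambda_l)(f_j-f_l)\Big(\frac1{\lambda_l}-\frac1{\lambda_j}\Big)\le d\sum_jf_j.\tag{9}$$
For $j<l$, the definition of $f$ implies
$$0\le f_j-f_l\le\lambda\Big(\frac1{\lambda_l}-\frac1{\lambda_j}\Big).$$
So the right side of (8) is at most $\lambda$ times the left side of (9). Finally, $f_j\le1$ for all $j$ and $f_j=0$ for $j>k$. ∎

### B. Screened Cholesky factorization

If $V_i$ is small, sample $i$ cannot have much weight both on the eigenvalues far above $\lambda$ and on those below it. Algorithm 1 uses the mean $\bar f_i$ to decide on which side the sample lies.

> **Algorithm 1** Screened Cholesky factorization
>
> **Inputs:** Gaussian kernel matrix $K$; rank $k<n$; number of pivots $m\ge k$.
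> **Outputs:** Pivot set $\mathcal I$; Cholesky factor $L$.
>
> 1. **Compute** $\bar f_i=\sum_{j\le k}(\lambda_j-\lambda_{k+1})v_j(i)^2$ for every $i$.
> 2. **Keep** the samples $\mathcal C=\{i:\bar f_i\ge\frac12\}$.
> 3. **Select** at most $m$ pivots $\mathcal I\subseteq\mathcal C$ by applying Lemma 1 to $K[\mathcal C]$.
> 4. **Factor** $K$ with these pivots.

**Theorem 2.** *For distinct points in $\mathbb R^d$, Algorithm 1 gives $\|E_{\mathcal I}(K)\|\le\tau\lambda_{k+1}(K)$ with*
$$\tau=4+4dk\,\max\big\{1,\ (\sqrt{m+1}-\sqrt k)^{-2}\big\}.$$
*In particular, $\tau\le4+8dk(2k+1)$ for $m=k$, and $\tau=4(dk+1)$ for $m\ge k+2\sqrt k$.*

*Proof.* Put $r_i=\sum_{j>k}p_{ij}$. For any index set $\mathcal C$, the matrix $K[\mathcal C]$ is the sum of a matrix of rank at most $k$ and a positive semidefinite matrix with diagonal entries $r_i$. Weyl's inequalities give
$$T_k(K[\mathcal C])\le\sum_{i\in\mathcal C}r_i.\tag{10}$$
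Since $f_j=0$ for $j>k$, we have $V_i\ge r_i\bar f_i^{\,2}$. For the set $\mathcal C$ of Algorithm 1, it follows that
$$T_k(K[\mathcal C])\le4\sum_{i\in\mathcal C}V_i .$$

Let $\mathcal R$ be the complement of $\mathcal C$, and let $H=\sum_j(\lambda_j-4\lambda)_+v_jv_j^T$. Then $H\succeq0$, $K\preceq4\lambda I+H$, and
$$H_{ii}=\sum_jp_{ij}(4f_j-3)_+ .$$
If $i\in\mathcal R$ and $f_j>\frac34$, then $\bar f_i<\frac12$ gives
$$4f_j-3\le(2f_j-1)^2\le4(f_j-\bar f_i)^2 .$$
Thus $H_{ii}\le4V_i$ on $\mathcal R$. Bounding the norm of $H[\mathcal R]$ by its trace, we get
$$\|K[\mathcal R]\|\le4\lambda+4\sum_{i\in\mathcal R}V_i .$$

Now combine (4), Lemma 1 and Theorem 1. For $m=k$, use $(\sqrt{k+1}-\sqrt k)^{-2}\le4k+2$. For $m\ge k+2\sqrt k$, use $\sqrt{m+1}\ge\sqrt k+1$. ∎

Remarks:

(1) Weyl's inequalities also give $\lambda_j\ge\sigma_j^2(L)\ge\lambda_j-\tau\lambda_{k+1}$. When $\lambda_j\ge(1+\tau)\lambda_{k+1}$, this implies
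$$\sigma_j^2(L)\ge\frac{\lambda_j}{1+\tau(1+\tau)\lambda_{k+1}/\lambda_j}.$$
This is the singular value bound of [1] in that range, now with $\tau$ independent of $n$.

(2) For the remaining $j\le k$, the bound in [1] is $\sigma_j^2(L)\ge\lambda_j/(1+\tau)$. Section IV-B shows that this part cannot hold with $\tau$ polynomial in $d$ and $k$.

**Complexity analysis:** Algorithm 1 is deterministic. Beyond eigendecompositions of $K$ and $K[\mathcal C]$, it uses $O(mn^3)$ operations. It serves to establish the bounds and is much slower than the algorithm of [1].

### C. Oversampling

With more pivots we can keep more samples, and the discarded block becomes smaller in norm.

**Theorem 3.** *For $m\ge k$, $h>0$ and $0<\varepsilon<1$,*
$$\tau^*(d,k,m)\le\frac{(1+h)^{d/2}}{(1-\varepsilon)^2}+\frac{dk\,(1+1/h)^{d/2}}{\varepsilon^3(\sqrt{m+1}-\sqrt k)^2}.\tag{11}$$
*Consequently:*

*(a) If $m\ge2k$, then $\tau^*(d,k,m)\le100\exp\big(1.05\,d\,(k/m)^{2/d}\big)$.*

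*(b) If $\varepsilon\le\frac1{10}$ and $m\ge12\,dk\,\varepsilon^{-4}(1+d/\varepsilon)^{d/2}$, then $\tau^*(d,k,m)\le1+4\varepsilon$.*

*Proof.* Put
$$\mu=\frac{\lambda}{1-\varepsilon},\qquad\delta=\varepsilon(1+1/h)^{-d/2},\qquad s_i=\sum_{j:\,\lambda_j>\mu}p_{ij}.$$
Let $\mathcal C=\{i:s_i\ge\delta\}$, and let $\mathcal R$ be its complement.

We have $f_j>\varepsilon$ when $\lambda_j>\mu$, and $f_l=0$ when $l>k$. Hence
$$V_i=\sum_{j<l}p_{ij}p_{il}(f_j-f_l)^2\ge\varepsilon^2s_ir_i .$$
By (10) and Theorem 1, $T_k(K[\mathcal C])\le dk\lambda/(\varepsilon^2\delta)$. Lemma 1 then accounts for the second term in (11).

To bound the discarded block, write $B_t=K_t[\mathcal R]$. Let $H$ be the principal submatrix on $\mathcal R$ of $\sum_{\lambda_j>\mu}\lambda_jv_jv_j^T$. Then $B_1\preceq\mu I+H$. The matrix $H$ is positive semidefinite with diagonal entries $s_i<\delta$, so all its entries are at most $\delta$ in absolute value. The Schur product theorem gives
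$$B_{1+h}=B_1\circ B_h\preceq\mu I+H\circ B_h .$$
Since $B_h$ has nonnegative entries, $\|H\circ B_h\|\le\delta\|B_h\|$. By (2),
$$\delta\|B_h\|\le\delta(1+1/h)^{d/2}\|B_{1+h}\|=\varepsilon\|B_{1+h}\|.$$
Thus $\|B_{1+h}\|\le\mu/(1-\varepsilon)$. A second use of (2) gives
$$\|K[\mathcal R]\|\le(1+h)^{d/2}\lambda/(1-\varepsilon)^2 .$$
Together with (4), this proves (11).

For $m\ge2k$ we have $(\sqrt{m+1}-\sqrt k)^2\ge m/12$. For (a), take $\varepsilon=\frac12$ and $h=(dk/m)^{2/d}$. The right side of (11) is then at most $100(1+h)^{d/2}\le100e^{dh/2}$, and $d^{2/d}<2.1$.

For (b), take $h=\varepsilon/d$. The first term of (11) is at most $e^{\varepsilon/2}(1-\varepsilon)^{-2}\le1+3\varepsilon$, and the second is at most $\varepsilon$. ∎

## IV. Examples and lower bounds

Section IV-A concerns SRCH itself. Sections IV-B and IV-C show that Theorems 2 and 3 are close to the limit for any choice of pivots. We pass from small ranks to large ones by taking copies.

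**Lemma 4.** *If $t,k_0$ are positive integers and $m\ge k\ge tk_0$, then $\tau^*(d,k,m)\ge\tau^*(d,k_0,\lfloor m/t\rfloor)$.*

*Proof.* Take a set of more than $m/t$ points, with kernel matrix $A$; smaller sets contribute zero to the right side. Translate $t$ copies of it apart. The kernel matrix tends to $\operatorname{diag}(A,\dots,A)$, whose $(k+1)$st eigenvalue is at most $\lambda_{k_0+1}(A)$. Any set of at most $m$ pivots has at most $\lfloor m/t\rfloor$ in some copy. The eigenvalues and the finitely many residuals are continuous at this positive definite limit, so the claim follows. ∎

### A. A pathological example on the line

**Theorem 4.** *Let $n>k\ge2$ and $g>1$. There are $n$ distinct points in $\mathbb R$ and $k$ pivots that satisfy the SRCH condition (5) and have*
$$\|E_{\mathcal I}(K)\|>(k-\tfrac32)(n-k)\,\lambda_{k+1}(K).$$
*Moreover, $\tau^*(d,k,k)\ge k-\frac12$ for every $d$.*

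*Proof.* Let $z_j=\cos(j\pi/k)$ for $0\le j\le k$, and let $b_j=1/\prod_{l\ne j}(z_j-z_l)$. These barycentric weights satisfy [17]
$$2|b_0|=|b_1|=\dots=|b_{k-1}|=2|b_k| .$$

Let $A_\epsilon$ be the kernel matrix of the points $\epsilon z_j$. We use the classical flat limit $\epsilon\to0$. Expanding $e^{\epsilon^2z_jz_l}$ gives
$$A_\epsilon=WZ\big(\Delta+O(\epsilon^{2k+2})\big)Z^TW,$$
where $W\to I$, $Z=(z_j^p)_{j,p=0}^k$ and $\Delta=\operatorname{diag}(\epsilon^{2p}/p!)$. The inverse of the middle factor is $\Delta^{-1/2}(I+O(\epsilon^2))\Delta^{-1/2}$, and the last row of $Z^{-1}$ is $b^T$. Hence
$$\epsilon^{2k}A_\epsilon^{-1}\to k!\,bb^T.\tag{12}$$

Pivoting on all points except $\epsilon z_j$ leaves error $1/(A_\epsilon^{-1})_{jj}$. By (12), its ratio to $\lambda_{k+1}(A_\epsilon)$ tends to $\|b\|^2/b_j^2\ge k-\frac12$. This proves the second claim.

For the first, repeat the point $\epsilon z_1$ a total of $N=n-k$ times and pivot on the other $k$ points. The Schur complement is $\alpha\mathbf 1\mathbf 1^T$, with $\alpha=1/(A_\epsilon^{-1})_{11}$. Its norm is $N\alpha$.

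The nonzero eigenvalues of $K$ are those of $D^{1/2}A_\epsilon D^{1/2}$, where $D$ is the diagonal matrix of multiplicities. By (12),
$$\frac{N\alpha}{\lambda_{k+1}(K)}\to\frac{N\,b^TD^{-1}b}{b_1^2}=(k-\tfrac32)N+1,\qquad\alpha\max_j(A_\epsilon^{-1})_{jj}\to1 .$$
For small $\epsilon$, both (5) and the claimed error bound therefore hold strictly. They persist when the repeated points are moved slightly apart. ∎

For this same matrix, Theorem 2 provides $k$ pivots with factor $O(k^2)$, however large $n$ is.

### B. The vertices of a cube

**Theorem 5.** *Let $1\le\ell\le d$, $k=\sum_{j<\ell}\binom dj$ and $k\le m<2^{d-1}$. Then*
$$\tau^*(d,k,m)\ge\frac12\Big(\frac d{\log_2(2m)}\Big)^{\ell}.$$

*Proof.* Put $q=\log_2(2m)/d\in(0,1)$ and $\theta=(1-q)/(1+q)$. Take the $n=2^d$ vertices of a cube whose side $s$ satisfies $e^{-s^2/2}=\theta$. Then
$$K=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}^{\otimes d}.$$
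Its eigenvalues are $\lambda_1q^j$ with multiplicity $\binom dj$, where $\lambda_1=n(1+q)^{-d}$. In particular, $\lambda_{k+1}=\lambda_1q^\ell$.

Also $K\mathbf 1=\lambda_1\mathbf 1$. For $|\mathcal I|\le m$, Lemma 2 with $a=0$ gives
$$\|E_{\mathcal I}(K)\|\ge\frac{\mathbf 1^TE_{\mathcal I}(K)\mathbf 1}n=\lambda_1-\frac{\lambda_1^2}n\,\mathbf 1^TK[\mathcal I]^{-1}\mathbf 1\ge\lambda_1\big(1-m(1+q)^{-d}\big).$$
Since $1+q\ge2^q$, the right side is at least $\lambda_1/2$. ∎

Remarks:

(1) Fix $\ell$ and let $d\to\infty$. Then $k=\Theta(d^{\ell-1})$, and the lower bound is $\Omega(dk/\log^\ell d)$ for all $k\le m\le3k$. The factor $4(dk+1)$ is optimal up to logarithms along these ranks.

(2) The case $k=m=1$ and Lemma 4 give $\tau^*(d,k,k)\ge d/2$ for $d\ge2$. Since $\tau^*(d,k,k)\ge1$ always holds, Theorems 2 and 4 yield, for all $d$ and $k$,
$$\max\{d/2,\ k-\tfrac12\}\le\tau^*(d,k,k)\le4+8dk(2k+1).$$

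(3) Take the cube with $\theta=\sqrt2-1$. Every single pivot gives $\sigma_1^2(L)=(1+\theta^2)^d$, while $\lambda_1=(1+\theta)^d$. The ratio $\lambda_1/\sigma_1^2(L)$ is $((1+\sqrt2)/2)^d$. This proves Remark (2) of Section III-B.

### C. Gaussian clouds

**Theorem 6.** *If $m\ge k\ge4^{d-1}$ and $0<\eta\le\frac12$, then*
$$\tau^*(d,k,m)\ge(1-\eta)\exp\Big(\frac d{32}\Big(\frac{2\eta k}m\Big)^{2/d}\Big).$$

*Proof.* Let $k_0=\binom{2d-1}d\le4^{d-1}$ and $t=\lfloor k/k_0\rfloor\ge k/(2k_0)$. Then $m_0=\lfloor m/t\rfloor\le4^dm/(2k)$. Define $q\in(0,1)$ by
$$1-q^2=\tfrac1{16}(2\eta k/m)^{2/d},$$
so that $m_0(1-q^2)^{d/2}\le\eta$. We have $q^{-d}\ge\exp(d(1-q^2)/2)$. By Lemma 4, it is enough to prove
$$\tau^*(d,k_0,m_0)\ge(1-\eta)q^{-d}.$$

We use the Hermite expansion of the Gaussian kernel; see [18, Section 4.3.1]. Let $h_\gamma$, $\gamma\in\mathbb N_0^d$, be the Hermite polynomials orthonormal for $\mathcal N(0,I_d)$. Mehler's formula states that
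$$\sum_\gamma q^{|\gamma|}h_\gamma(y)h_\gamma(z)=(1-q^2)^{-d/2}\exp\frac{2q\,y^Tz-q^2(\|y\|^2+\|z\|^2)}{2(1-q^2)}.$$
Put $\beta^2=(1-q^2)/q$ and $w(x)=e^{-(1-q)\|x\|^2/2}$, and define
$$\phi_\gamma(x)=(1-q^2)^{d/4}\,q^{|\gamma|/2}\,w(x)\,h_\gamma(\beta x).$$
By Mehler's formula, the vectors $\phi(x)\in\ell^2(\mathbb N_0^d)$ satisfy $\phi(x)^T\phi(y)=e^{-\|x-y\|^2/2}$.

Let $x\sim\mathcal N(0,q(1-q)^{-2}I_d)$. Its density times $w(x)^2$ is proportional to $e^{-\beta^2\|x\|^2/2}$. Orthonormality of the $h_\gamma$ therefore gives
$$C:=\mathbb E\,\phi(x)\phi(x)^T=c\,\operatorname{diag}(q^{|\gamma|})$$
for some $c>0$. Exactly $k_0$ multi-indices have $|\gamma|<d$, so $\lambda_{k_0+1}(C)=cq^d$.

Draw $n$ independent such points; they are distinct almost surely. Let $C_n=\frac1n\sum_i\phi(x_i)\phi(x_i)^T$. Since $\|\phi(x)\|=1$, we have $\mathbb E\|C_n-C\|_F^2\le1/n$. Fix points for which $\|C_n-C\|\le n^{-1/2}$. The nonzero eigenvalues of $C_n$ are those of $K/n$, so
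$$\lambda_{k_0+1}(K)/n\le cq^d+n^{-1/2}.$$

Now take any $\mathcal I$ with $|\mathcal I|\le m_0$, and let $Q$ be as in (3). Let $e_0$ be the unit vector for $\gamma=0$, and let $w_{\mathcal I}=(w(x_i))_{i\in\mathcal I}$. Since $e_0^T\phi(x)=(1-q^2)^{d/4}w(x)$, Lemma 2 with $a=1-q$ gives
$$\|(I-Q)e_0\|^2=(1-q^2)^{d/2}\,w_{\mathcal I}^TK[\mathcal I]^{-1}w_{\mathcal I}\le m_0(1-q^2)^{d/2}\le\eta .$$
As $C\succeq c\,e_0e_0^T$, equation (3) yields
$$\|E_{\mathcal I}(K)\|/n=\|QC_nQ\|\ge c(1-\eta)-n^{-1/2}.$$
This holds for every such $\mathcal I$. Letting $n\to\infty$ completes the proof. ∎

Remarks (all for $k\ge4^{d-1}$):

(1) Taking $\eta=\frac12$ and using Theorem 3(a) gives the two-sided bound in Section I-D.

(2) A factor $\tau>1$ requires $m\ge k\,\big(d/(32\ln2\tau)\big)^{d/2}$. By Theorem 3(b), $k\,(C_\tau d)^{d/2}$ pivots suffice, where $C_\tau$ depends only on $\tau$.

(3) For $\varepsilon\le\frac12$, taking $\eta=\varepsilon$ shows that the factor $1+\varepsilon$ requires $m\ge2\varepsilon k\,(d/(96\varepsilon))^{d/2}$. For fixed $d$, the necessary ratio $m/k$ is thus between $\Omega(\varepsilon^{1-d/2})$ and $O(\varepsilon^{-4-d/2})$.

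## V. Conclusion

For the Gaussian kernel, the dependence of the SRCH error bound on the number of samples comes from the pivoting condition and can be removed. With the best pivots, the worst-case factor is governed by the rank and the dimension of the data. Our bounds match up to logarithms along suitable ranks in high dimension. When $m\ge2k$ and $k\ge4^{d-1}$, they match up to constants in the exponent.

We have not determined the exact order of $\tau^*(d,k,k)$ in $k$, or the exact power of $\varepsilon$ needed for the factor $1+\varepsilon$. It also remains open whether the bounds of Theorem 2 can be attained in time nearly linear in $n$.
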